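\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{asmp}{\textbf{Assumption}}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle #1 \mid #2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\LJ}{L_{\mathcal{J}}}
\newcommand{\kJ}{\kappa_{\mathcal{J}}}

\title{A short proof of the convergence of Heavy Anchor in hypomonotone
games under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of a theorem of Gadjov and Pavel: the
distributed Heavy Anchor dynamics reaches the Nash equilibrium of a game whose
pseudo-gradient is hypomonotone, Lipschitz and inverse Lipschitz. The original
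proof changes coordinates through the resolvent of the pseudo-gradient and
builds a weighted Lyapunov function. We stay in the given coordinates,
integrate three elementary energy inequalities, and join them by the triangle
inequality. The resulting condition holds for every choice of parameters
allowed by the original theorem, and it yields exponential convergence.
\end{abstract}

\section{Introduction}

In distributed Nash equilibrium (NE) seeking, agents often cannot observe the
actions on which their costs depend, and must estimate them by talking to their
neighbours. Most results for this \emph{partial-decision information} setting
ask for a strictly or strongly monotone pseudo-gradient, e.g.,
\cite{GP19}, \cite{BBG}. Without such an assumption, gradient play can cycle
even when all actions are observed.

Gadjov and Pavel \cite{GP} added a high-pass feedback to gradient play and named
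the result Heavy Anchor. Their main result, \cite[Thm.~3]{GP}, gives explicit
parameter ranges in which it converges under partial information, for a
pseudo-gradient that is only \emph{hypomonotone}, Lipschitz and inverse
Lipschitz. The proof has three stages. First, three properties of the resolvent
$\mathcal{J}$ of the pseudo-gradient are established \cite[Prop.~7]{GP}. Next,
the consensus dynamics is rewritten in the variable $x-\mathcal{J}(r)$, which
brings in the Jacobian of $\mathcal{J}$, and a weighted Lyapunov function is
found for it \cite[Lemma~5]{GP}. Last, the coupling with the estimation errors
is handled by a Schur complement and LaSalle's principle. Li and Pavel
\cite{LP} have since extended the passivity-based design to monotone games with
coupled constraints, but we know of no other proof of the hypomonotone theorem.

\textit{Contributions.}
We prove \cite[Thm.~3]{GP}, on its whole parameter range, with no resolvent,
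nonlinear change of coordinates, composite Lyapunov function or invariance
principle. We use two observations. First, the implicit variable
$x-\mathcal{J}(r)$ can be replaced by the explicit residual
$r-x-\lambda F(x)$, which hypomonotonicity damps directly. Second, in the $L^2$
norm the anchor $r$ stays in the ball with centre $x/2$ and radius
$\norm{x}/2$, up to an initial transient. A small residual would put
$x+\lambda F(x)$ near this ball, while the assumptions on $F$ keep it away. The
argument also gives an exponential rate and a larger parameter range.

The dynamics, the assumptions, the splitting into consensus and orthogonal
components, and the storage function of the orthogonal component all come from
\cite{GP}. Closing a loop with truncated $L^2$ norms and conic sectors is the
method of Zames \cite{Zames}. Small-gain arguments have been used for
distributed optimization \cite{NOS} and for aggregative games \cite{Liang}.
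Taking the squared norm of a vector field as an energy is Krasovskii's method
\cite{Khalil}, and related energies are used in \cite{CJZ} for optimistic
gradient dynamics in the monotone, full-information case.

Section~\ref{sec:back} collects background and Section~\ref{sec:setup} describes
the game and the dynamics. Section~\ref{sec:full} treats perfect information,
with a disturbance. Section~\ref{sec:partial} deduces convergence under partial
information. Section~\ref{sec:compare} recovers the theorem of \cite{GP} with
its original constants, and Section~\ref{sec:concl} concludes.

\emph{Notations}. We write $\inp{\cdot}{\cdot}$ and $\norm{\cdot}$ for the
Euclidean inner product and norm, $col$ for stacking, $\mathbf{1}_N$ for the
all-ones vector and $\otimes$ for the Kronecker product. For a signal $p$, let
$\norm{p}_T=(\int_0^T\norm{p(t)}^2dt)^{1/2}$. Throughout, $\rho$ is a bound on
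the norm of the initial state, and
\begin{align*}
A\lesssim B \quad\text{means}\quad A\le B+C\rho \ \text{ for all } T\ge0,
\end{align*}
where $C$ depends only on the game, the graph and the parameters. In particular
$\lesssim$ hides an additive term, never a factor. Statement numbers in
\cite{GP} refer to the arXiv version.

\section{Background}\label{sec:back}

\subsection{Energy Estimates}

We need two standard facts, and include their proofs. The second is a
finite-dimensional form of an argument of Datko \cite{Datko}.

\begin{lemma}\label{lem:gain}
Let $W\ge0$ be a locally Lipschitz function of time, let $p,q$ be continuous
signals and let $k>0$. If $\dot W\le-k\norm{p}^2+\norm{p}\norm{q}$ almost
everywhere, then $k\norm{p}_T\le\norm{q}_T+\sqrt{kW(0)}$.
\end{lemma}
\begin{proof}
By integration and Cauchy--Schwarz, $y=k\norm{p}_T$ satisfies
$y(y-\norm{q}_T)\le kW(0)$.
\end{proof}

\begin{lemma}\label{lem:exp}
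Let $f$ be $K$-Lipschitz with $f(0)=0$. If, for some $C>0$, all solutions of
$\dot\zeta=f(\zeta)$ satisfy $\norm{\zeta}_T\le C\norm{\zeta(0)}$ for all $T$,
then $0$ is globally exponentially stable.
\end{lemma}
\begin{proof}
Let $Y(t)=\int_t^\infty\norm{\zeta}^2$. Restarting at time $t$ gives
$Y\le C^2\norm{\zeta}^2=-C^2\dot Y$, so
$Y(t)\le C^2e^{-t/C^2}\norm{\zeta(0)}^2$. Moreover
$\norm{\zeta(t)}^2\le2KY(t)$, because
$\norm{\zeta(t+\tau)}\ge e^{-K\tau}\norm{\zeta(t)}$ for $\tau\ge0$.
\end{proof}

\subsection{Graph Theory}

The Laplacian $L$ of a connected, undirected, weighted graph on $N\ge2$ nodes is
symmetric, and $L\mathbf{1}_N=0$. Its second smallest eigenvalue $\lambda_2(L)$
is positive, and $y^TLy\ge\lambda_2(L)\norm{y}^2$ whenever $y\perp\mathbf{1}_N$.

\section{Problem Setup}\label{sec:setup}

There are $N\ge2$ players. Player $i$ chooses $x_i\in\reals^{n_i}$ and pays
$J_i(x)$, where $x=col(x_i)\in\reals^n$. An NE is a profile at which no player
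can lower its cost by changing only its own action. The pseudo-gradient is
$F(x)=col(\nabla_{x_i}J_i(x))$.

\begin{asmp}\label{as:cost}
Each $J_i$ is $\mathcal{C}^1$, and convex in $x_i$.
\end{asmp}

\begin{asmp}\label{as:F}
$F$ is $\mu$-hypomonotone ($\mu\ge0$), $R$-inverse Lipschitz and
$L_F$-Lipschitz. That is, for all $x,y$,
\begin{gather*}
\inp{F(x)-F(y)}{x-y}\ge-\mu\norm{x-y}^2,\\
R^{-1}\norm{x-y}\le\norm{F(x)-F(y)}\le L_F\norm{x-y}.
\end{gather*}
\end{asmp}

\begin{asmp}\label{as:graph}
The players communicate over a connected undirected graph with Laplacian $L$.
\end{asmp}

By convexity, the NE are the zeros of $F$. There is exactly one zero $x^*$.
Indeed, the inverse Lipschitz bound makes the continuous map $F$ injective with
closed range. The range is also open, by Brouwer's invariance of domain (a
continuous injection $\reals^n\to\reals^n$ is an open map), so it is
$\reals^n$. Thus we can omit the radial unboundedness of the costs, which
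\cite{GP} assumes for existence. In all proofs we translate so that $x^*=0$.

\subsection{Heavy Anchor}

Let $\alpha,\beta>0$. Under perfect information the dynamics of \cite{GP} is
\begin{align}\label{eq:HA}
\dot r=\alpha(x-r),\qquad \dot x=-F(x)-\beta(x-r).
\end{align}
Under partial information, player $i$ holds an estimate $\bx^i\in\reals^n$ of the
whole profile, whose $i$th block is its true action, and an anchor
$\br^i\in\reals^n$. Put $\bx=col(\bx^i)$, $\br=col(\br^i)$ and
$\bF(\bx)=col(\nabla_{x_i}J_i(\bx^i))$. Let
$\mathcal{R}=\mathrm{diag}(\mathcal{R}_i)$, where
$\mathcal{R}_i\in\reals^{n_i\times n}$ selects the $i$th block, and let
$\mathbf{L}=L\otimes I_n$. For a gain $c>0$ the dynamics is
\begin{align}\label{eq:dHA}
\begin{split}
\dot\br&=\alpha(\bx-\br),\\
\dot\bx&=-\mathcal{R}^T\bF(\bx)-\beta(\bx-\br)-c\mathbf{L}\bx.
\end{split}
\end{align}
From the definitions, $\norm{\mathcal{R}^Ty}=\norm{y}$,
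$(\mathbf{1}_N^T\otimes I_n)\mathcal{R}^T=I_n$ and
$\bF(\mathbf{1}_N\otimes x)=F(x)$. As is well known \cite{BBG}, $\bF$ is
$L_F$-Lipschitz, since
\begin{align*}
\norm{\bF(\bx)-\bF(\mathbf{y})}^2\le\textstyle\sum_i\norm{F(\bx^i)-F(\mathbf{y}^i)}^2 .
\end{align*}
Hence both dynamics have unique solutions for all $t\ge0$.

\section{Convergence under Perfect Information}\label{sec:full}

To cover both settings at once, we fix a scale $\lambda>0$, allow a continuous
disturbance $u$, and study
\begin{align}\label{eq:sys}
\dot r=\alpha(x-r),\qquad \dot x=\beta(v+u),
\end{align}
where
\begin{align*}
g=\lambda F(x),\qquad v=r-x-g.
\end{align*}
We call $v$ the \emph{residual}. For $\lambda=1/\beta$ and $u=0$, \eqref{eq:sys}
is \eqref{eq:HA}. The constants of $\lambda F$ are
\begin{align}\label{eq:const}
m=\lambda\mu,\qquad \sigma=\lambda/R,\qquad \ell=\lambda L_F .
\end{align}
We estimate the anchor, then the residual, and then close the loop.

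\begin{lemma}\label{lem:anchor}
If $\dot r=\alpha(x-r)$, in any dimension, then
$\norm{r-\frac12x}_T\lesssim\frac12\norm{x}_T$. Consequently
$\norm{r}_T\lesssim\norm{x}_T$ and $\norm{x-r}_T\lesssim\norm{x}_T$.
\end{lemma}
\begin{proof}
Integrate
$\frac{d}{dt}\frac{\norm{r}^2}{2\alpha}=\frac14\norm{x}^2-\norm{r-\frac12x}^2$.
The last two bounds follow by the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:res}
Under Assumption~\ref{as:F}, if $m<1$, then along \eqref{eq:sys},
\begin{align*}
(1-m)\norm{v}_T\lesssim\tfrac{\alpha}{\beta}\norm{x-r}_T+(1+\ell)\norm{u}_T .
\end{align*}
\end{lemma}
\begin{proof}
We have $v=r-H(x)$, where $H=\mathrm{Id}+\lambda F$ is $(1-m)$-strongly monotone
and $(1+\ell)$-Lipschitz. The signal $H(x(t))$ is locally Lipschitz, so for almost
every $t$ it has a derivative, and then
\begin{align*}
\frac{d}{dt}H(x)=\beta\lim_{h\downarrow0}\frac{H(x+hv+hu)-H(x)}{h}.
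\end{align*}
Adding and subtracting $H(x+hv)$ gives
\begin{align*}
\tfrac1\beta\inp{v}{\tfrac{d}{dt}H(x)}\ge(1-m)\norm{v}^2-(1+\ell)\norm{v}\norm{u}.
\end{align*}
Therefore $W=\norm{v}^2/(2\beta)$ satisfies
\begin{align*}
\dot W\le-(1-m)\norm{v}^2
+\norm{v}\big(\tfrac\alpha\beta\norm{x-r}+(1+\ell)\norm{u}\big),
\end{align*}
and Lemma~\ref{lem:gain} applies.
\end{proof}

\begin{prop}\label{prop:loop}
Consider \eqref{eq:sys} under Assumption~\ref{as:F}, with $m<1$. Suppose that
$\norm{u}_T\lesssim\epsilon\norm{g}_T$ for some $\epsilon\ge0$, and that
\begin{align}\label{eq:cond}
\omega+\omega^2<\sigma^2-m,\qquad
\omega:=\frac{\alpha/\beta+\epsilon\sigma(1+\ell)}{1-m}.
\end{align}
Then $\norm{g}_T\lesssim0$ and $\norm{x}_T\lesssim0$.
\end{prop}
\begin{proof}
Let $X=\norm{g}_T/\sigma$. The inverse Lipschitz property gives
$\norm{x}_T\le X$, so Lemmas~\ref{lem:anchor} and~\ref{lem:res} give
$\norm{v}_T\lesssim\omega X$. Since $g+\frac12x=(r-\frac12x)-v$,
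Lemma~\ref{lem:anchor} yields
\begin{align*}
\norm{g+\tfrac12x}_T\le\tfrac12\norm{x}_T+\omega X+C\rho .
\end{align*}
Square this and cancel $\frac14\norm{x}_T^2$. Using
$\inp{g}{x}\ge-m\norm{x}^2$ and $\norm{x}_T\le X$, we get
\begin{align*}
(\sigma^2-m)X^2\le(\omega X+C\rho)(X+\omega X+C\rho).
\end{align*}
By \eqref{eq:cond}, the coefficient of $X^2$ is larger on the left than on the
right. Hence $X$ is at most a constant times $\rho$.
\end{proof}

In particular, take $\lambda=1/\beta$, $u=0$ and $\epsilon=0$. By
Lemmas~\ref{lem:anchor} and~\ref{lem:exp}, \eqref{eq:HA} converges exponentially
to $(x^*,x^*)$ whenever $m<1$ and \eqref{eq:cond} holds.

\section{Convergence under Partial Information}\label{sec:partial}

We now show that the network average of \eqref{eq:dHA} is an instance of
\eqref{eq:sys}, with the disagreement between the players as the disturbance.

\begin{thm}\label{thm:main}
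Consider a game under Assumptions~\ref{as:cost}--\ref{as:graph}. Let
$\beta>\mu/N$ and $c\lambda_2(L)>L_F$, and suppose that \eqref{eq:cond} holds with
\begin{align}\label{eq:choice}
\lambda=\frac1{\beta N},\qquad \epsilon=\frac{L_F}{c\lambda_2(L)-L_F}.
\end{align}
Then $(\mathbf{1}_N\otimes x^*,\mathbf{1}_N\otimes x^*)$ is a globally
exponentially stable equilibrium of \eqref{eq:dHA}.
\end{thm}
\begin{proof}
Take $\rho=\norm{(\bx(0),\br(0))}$. Let $x=\frac1N\sum_i\bx^i$ and
$r=\frac1N\sum_i\br^i$ now denote the averages, and put
$\bx^\perp=\bx-\mathbf{1}_N\otimes x$, $\br^\perp=\br-\mathbf{1}_N\otimes r$.
Averaging \eqref{eq:dHA} gives \eqref{eq:sys} with
\begin{align*}
u=\lambda\big(F(x)-\bF(\bx)\big),\qquad \norm{u}\le\lambda L_F\norm{\bx^\perp}.
\end{align*}
Let $W=\frac12\norm{\bx^\perp}^2+\frac{\beta}{2\alpha}\norm{\br^\perp}^2$. Since
$\norm{\bF(\bx)}\le\norm{F(x)}+L_F\norm{\bx^\perp}$,
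\begin{align*}
\dot W&=-\inp{\bx^\perp}{\mathcal{R}^T\bF(\bx)+c\mathbf{L}\bx^\perp}
-\beta\norm{\bx^\perp-\br^\perp}^2\\
&\le-(c\lambda_2(L)-L_F)\norm{\bx^\perp}^2+\norm{\bx^\perp}\norm{F(x)} .
\end{align*}
By Lemma~\ref{lem:gain},
\begin{align*}
\norm{u}_T\le\lambda L_F\norm{\bx^\perp}_T\lesssim\epsilon\norm{g}_T .
\end{align*}
Proposition~\ref{prop:loop} now gives $\norm{x}_T\lesssim0$ and
$\norm{g}_T\lesssim0$, and hence $\norm{\bx^\perp}_T\lesssim0$. Thus
$\norm{\bx}_T\lesssim0$, and $\norm{\br}_T\lesssim0$ by Lemma~\ref{lem:anchor}.
Lemma~\ref{lem:exp} completes the proof.
\end{proof}

\section{Comparing the Parameter Conditions}\label{sec:compare}

The analysis of the dynamics is finished. It remains to check that the parameters
of \cite{GP} satisfy \eqref{eq:cond}. They are expressed through the following
numbers, where $\lambda=1/(\beta N)$ and $d\in(0,1)$:
\begin{gather*}
\LJ=\sqrt{\frac{R^2}{R^2+\lambda^2-2\lambda\mu R^2}},\\
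\kJ=\begin{cases}(1-\lambda\mu)\LJ^2,&\lambda\le R,\\
R/(R+\lambda),&\lambda\ge R,\end{cases}\\
\psi=1-d+d(\LJ+\LJ^2),\qquad b=1+d/\sqrt N,\\
\Phi=\begin{bmatrix}(1-d)\alpha(1-\kJ)&-\alpha\psi/2\\
-\alpha\psi/2&d(\beta-\mu/N)\end{bmatrix},\\
\eta_1=\alpha(1-d)(1-\kJ)b^2+d(\beta-\mu/N)\LJ^2,\\
\eta_2=\alpha\psi b\LJ .
\end{gather*}
With $1/0=\infty$, the conditions of \cite[Thm.~3]{GP} are
\begin{gather}
\frac{\mu}{N}<\beta<\frac1{\mu NR^2},\label{eq:GPb}\\
0<\alpha<4d(1-d)(\beta-\mu/N)(1-\kJ)/\psi^2,\label{eq:GPa}\\
c\lambda_2(L)>\frac{\eta_1+\eta_2}{4\det\Phi}L_F^2+L_F .\label{eq:GPc}
\end{gather}

\begin{lemma}\label{lem:compare}
Under Assumption~\ref{as:F}, conditions \eqref{eq:GPb}--\eqref{eq:GPc} imply that
$c\lambda_2(L)>L_F$ and that \eqref{eq:cond} holds with the values
\eqref{eq:choice}.
\end{lemma}

The proof is scalar algebra and is given in the Appendix. Together with
Theorem~\ref{thm:main}, it gives the result of \cite{GP} in full.

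\begin{thm}[{Gadjov and Pavel \cite[Thm.~3]{GP}}]\label{thm:GP}
Consider a game under Assumptions~\ref{as:cost}--\ref{as:graph}. If
\eqref{eq:GPb}--\eqref{eq:GPc} hold for some $d\in(0,1)$, then every solution of
\eqref{eq:dHA} converges to $(\mathbf{1}_N\otimes x^*,\mathbf{1}_N\otimes x^*)$,
where $x^*$ is the NE.
\end{thm}

\begin{remark}
Theorem~\ref{thm:main} allows strictly more parameters. As $\alpha\to0$, the gain
required by \eqref{eq:GPc} grows like $1/\alpha$, whereas the gain required by
\eqref{eq:cond} decreases.
\end{remark}

\subsection{Examples}

The table evaluates \eqref{eq:cond} for three games from \cite[Sec.~IX]{GP}, with
$N=10$ players on a ring with unit weights. The values of $\beta$ and $\alpha$ are
those chosen there. Our bounds are rounded to the safe side.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
 & $\mathcal{G}_1$ & $\mathcal{G}_3$ & nonquadratic\\ \hline
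$\mu$ & $1$ & $2$ & $1$\\
$1/R$ & $\sqrt{26}$ & $\sqrt{26}$ & $4$\\
$L_F$ & $\sqrt{26}$ & $2\sqrt{26}$ & $6$\\
$\beta$ & 0.35 & 0.31 & 0.25\\ \hline
$\alpha_{max}$, Thm.~\ref{thm:GP} & 0.145 & 0.064 & 0.095\\
$\alpha_{max}$, Thm.~\ref{thm:main} & 0.236 & 0.112 & 0.157\\ \hline
$\alpha$ & 0.072 & 0.032 & 0.0478\\
$c_{min}$, Thm.~\ref{thm:GP} & 1668 & 15057 & 3417\\
$c_{min}$, Thm.~\ref{thm:main} & 116 & 755 & 210\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}

We derived the convergence of Heavy Anchor in hypomonotone games from one energy
estimate each for the anchor, the residual and the disagreement. The proof covers
all of \cite[Thm.~3]{GP}, does not require $F$ to be differentiable, and gives
exponential stability. We do not claim that \eqref{eq:cond} is necessary, and we
have not revisited the separate results of \cite{GP} on merely monotone games and
on quadratic games. It would be interesting to know whether a similar argument
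handles constrained action sets.

\begin{thebibliography}{10}

\bibitem{GP19} D.~Gadjov and L.~Pavel, ``A passivity-based approach to Nash
equilibrium seeking over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~64,
2019. arXiv:1705.02424.

\bibitem{BBG} M.~Bianchi, G.~Belgioioso, and S.~Grammatico, ``Fast generalized
Nash equilibrium seeking under partial-decision information,''
\emph{Automatica}, vol.~136, 2022. arXiv:2003.09335.

\bibitem{GP} D.~Gadjov and L.~Pavel, ``On the exact convergence to Nash
equilibrium in hypomonotone regimes under full and partial-information,''
arXiv:2104.11096, 2021. Journal version: \emph{IEEE Trans. Autom. Control},
vol.~68, pp.~4539--4553, 2023.

\bibitem{LP} W.~Li and L.~Pavel, ``Passivity-based gradient-play dynamics for
distributed generalized Nash equilibrium seeking,'' arXiv:2408.12536, 2024.

\bibitem{Zames} G.~Zames, ``On the input-output stability of time-varying
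nonlinear feedback systems, Parts I and II,'' \emph{IEEE Trans. Autom. Control},
vol.~11, 1966.

\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric
convergence for distributed optimization over time-varying graphs,''
\emph{SIAM J. Optim.}, vol.~27, 2017.

\bibitem{Liang} S.~Liang, P.~Yi, Y.~Hong, and K.~Peng, ``Exponentially convergent
distributed Nash equilibrium seeking for constrained aggregative games,''
arXiv:1911.06458, 2019.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall,
2002.

\bibitem{CJZ} T.~Chavdarova, M.~I. Jordan, and M.~Zampetakis, ``Last-iterate
convergence of saddle-point optimizers via high-resolution differential
equations,'' arXiv:2112.13826.

\bibitem{Datko} R.~Datko, ``Extending a theorem of A.~M. Liapunov to Hilbert
space,'' \emph{J. Math. Anal. Appl.}, vol.~32, 1970.

\end{thebibliography}

\section*{Appendix}

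\subsection*{Proof of Lemma~\ref{lem:compare}}

In the notation \eqref{eq:const}, condition \eqref{eq:GPb} says that $m<1$ and
$m<\sigma^2$. Put $s=\sqrt{\sigma^2-m}$ and $D=1/\LJ$. Then $D^2=s^2+1-m$, so
$D\ge s$. We have $\kJ\ge(1-m)/D^2$. For $\sigma\le1$ this is an equality. For
$\sigma\ge1$ it holds because $\kJ=1/(1+\sigma)$ and
$D^2-(1-m)(1+\sigma)=(\sigma-1)(\sigma+m)$. Since \eqref{eq:GPa} forces $\kJ<1$,
it follows that
\begin{align}\label{eq:kappa}
s^2/(1-\kJ)\ge D^2 .
\end{align}

By \eqref{eq:GPa}, $\det\Phi>0$. So \eqref{eq:GPc} gives $c\lambda_2(L)>L_F$ and
\begin{align*}
4\det\Phi&=4\alpha\beta d(1-d)(1-m)(1-\kJ)-\alpha^2\psi^2\\
&>\epsilon L_F(\eta_1+\eta_2)\\
&\ge\epsilon\ell N\alpha\beta\big[(1-d)(1-\kJ)b^2+\psi/D\big].
\end{align*}
Multiplying by $s^2/[4\alpha\beta d(1-d)(1-\kJ)]$ and using \eqref{eq:kappa},
\begin{align*}
(1-m)s^2>\frac\alpha\beta\,\frac{(D\psi)^2}{4d(1-d)}
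+\frac{\epsilon\ell N}{4}\Big[\frac{b^2s^2}{d}+\frac{D\psi}{d(1-d)}\Big].
\end{align*}

We eliminate $d$. Since $D\psi=(1-d)D+d(1+1/D)$, the AM--GM inequality gives
$(D\psi)^2\ge4d(1-d)(1+D)$. Since
$\frac{A^2}{d}+\frac{B^2}{1-d}\ge(A+B)^2$, the square bracket is at least
\begin{multline*}
\frac{2s^2}{\sqrt N}+\Big(\frac{s^2}{d}+\frac1{1-d}\Big)
+\Big(\frac Dd+\frac{1/D}{1-d}\Big)\\
\ge\frac{2s^2}{\sqrt N}+(s+1)^2+4 .
\end{multline*}
As $N\ge2$, the product of this with $N/4$ is at least
\begin{align*}
\tfrac58s^2+\tfrac12(s+1)^2+2=s^2+\tfrac32s+2+\tfrac18(s-2)^2 .
\end{align*}
Therefore
\begin{align}\label{eq:lin}
(1-m)s^2>\tfrac\alpha\beta(1+s)+\epsilon\ell\big(s^2+\tfrac32s+2\big).
\end{align}

Finally, let $M>1$ solve $M(M-1)=s^2$. Then $M\le1+s$, and since
$\sigma^2\le1+s^2$,
\begin{align*}
(1+\sigma)M&\le M+\tfrac12(\sigma^2+M^2)\\
&\le s^2+\tfrac32M+\tfrac12\le s^2+\tfrac32s+2 .
\end{align*}
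Assumption~\ref{as:F} gives $\sigma\le\ell$, so
$\sigma(1+\ell)\le\ell(1+\sigma)$. The right side of \eqref{eq:lin} is therefore
at least $(1-m)\omega M$. Hence $\omega<s^2/M=M-1$, and so
$\omega+\omega^2<s^2$, which is \eqref{eq:cond}. \hfill$\blacksquare$

\end{document}
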